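# How Many Optimal Trajectories Does a Lookup Controller Need for Stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lookup controllers for Model Predictive Control (MPC) store optimal trajectories offline and replay one stored control at each step. Their guarantees rest on covering the state space. We ask how many infinite-horizon trajectories are needed for local exponential stability. We assume that the problem is smooth at the equilibrium, that the slowest pole $\mu$ of the optimal closed loop is simple and fully visible in the control, and that the stored trajectories excite it. If no unstable pole $a$ of the plant satisfies $a^p\mu^q=1$ for positive integers $p,q$, then either no finite library works or **two trajectories suffice**, whatever the dimension and the degree of instability. With a single input the second alternative holds. The selection rule uses the model, and its region of attraction may be small. The arithmetic condition cannot be dropped. As a by-product, every stabilizable single-input linear plant is exponentially stabilized by a static feedback with values in $\{0,\pm\mu^k\}$, for all but countably many $\mu\in(0,1)$. Finally, for the nearest-neighbor policy of Castellano, Pan and Mallada with a sufficiently rich finite library, one norm-dependent matrix decides local stability, apart from a marginal case.

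## 1. Introduction

Solving an optimal control problem at every step is often too slow, and explicit MPC moves this work offline (Bemporad et al., 2002). Castellano, Pan and Mallada (2025) do so in a particularly simple way. They store whole optimal trajectories and apply the control attached to a nearby stored state of low cost. Their relative performance bound, and its extension by Pan et al. (2026), has an additive slack $\eta>0$ at the equilibrium. The number of trajectories required is a covering number that diverges as $\eta\to0$, and stability is not addressed.

These counts use only the initial point of each trajectory. A convergent trajectory, however, supplies controls at *every* small scale. Can finitely many trajectories stabilize the system, and if so, how many?

Existing answers grow with the dimension $n$ or with the instability of the plant. Sultangazin et al. (2022) stabilize feedback-linearizable systems from $n+1$ demonstrations, by combining their controls. Siegelmann and Mallada (2025) replay stored control signals and reach a ball of radius $r$ with a library of size exponential in $n$ times $\log(1/r)$. Al Makdah et al. (2021) also rely on covering. Simchowitz et al. (2025) show that expert data confined to a subspace can lead an imitator to destabilize a stable plant.

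The closest theory is that of quantized control. Finitely many control values cannot asymptotically stabilize a strictly unstable linear plant (Delchamps, 1990), but the values $\{0,\pm\mu^k\}$ can. Elia and Mitter (2001) proved that *quadratic* stabilization of a single-input plant with these values requires
$$\mu\ \ge\ \frac{\Lambda-1}{\Lambda+1},\tag{1}$$
where $\Lambda$ is the product of the moduli of the unstable poles; see also Fu and Xie (2005). The controls along two opposite trajectories are asymptotically such a set, with $\mu$ the slowest closed-loop pole. This suggests that the number of trajectories must grow with $\Lambda$. We show that, outside arithmetic coincidences, it does not.

Under the local assumptions of Section 2, and for trajectories that excite the slowest pole, our contributions are these:

1. For nonresonant systems, we characterize the finite libraries whose controls can be replayed to give local exponential stability. When any library works, one or two trajectories do.
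2. We show that the limit (1) disappears for exponential stability, except at countably many values of $\mu$.
3. We give a spectral test for local stability of the policy of Castellano et al. with a rich finite library. A suitable norm passes the test whenever any replay policy can stabilize. The Euclidean norm can fail it even for a double integrator.
4. Under global Lipschitz and growth assumptions, we give a rank condition under which a finite library achieves any relative gap with no slack.

**Section 2** states the assumptions and **Section 3** describes the data near the equilibrium. **Section 4** contains the main theorem, **Section 5** treats the nearest-neighbor policy, and **Section 6** gives examples. Full proofs are in the appendices.

## 2. Preliminaries

We consider the infinite-horizon conservative problem of Castellano et al. (2025):
$$J(x_0)\triangleq\min\sum_{t\ge0}\gamma^tc(x_t,u_t)\quad\text{subject to}\quad x_{t+1}=f(x_t,u_t)\in\mathbb X_{-\varepsilon},\quad u_t\in\mathbb U.\tag{2}$$
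Here $\gamma\in(0,1]$ and $c\ge0$. The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact, and $\mathbb X_{-\varepsilon}$ is the erosion of $\mathbb X$ by a ball of radius $\varepsilon>0$. The origin is interior to $\mathbb X_{-\varepsilon}$ and to $\mathbb U$. We write $\pi^\star$ for a stationary optimal policy and $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Smooth equilibrium).** Near the origin, $f$ and $\pi^\star$ are continuous and
$$f(x,u)=Ax+Bu+O(|x|^2+|u|^2),\qquad\pi^\star(x)=Kx+O(|x|^2),\qquad J(x)=O(|x|^2).$$
The matrix $M\triangleq A+BK$ is Schur stable.

**Assumption 2 (Simple, visible slowest pole).** The eigenvalues of $M$ of largest modulus are either one simple real $\mu\ne0$ or one simple nonreal pair $\mu,\bar\mu$. The restriction of $K$ to the corresponding real invariant subspace $V$ has rank $\min\{m,\dim V\}$.

Let $\mathbb F=\mathbb R$ in the first case and $\mathbb F=\mathbb C$ in the second, viewed as a real inner product space. Fix a real-linear bijection $E:\mathbb F\to V$ with $MEz=E(\mu z)$. Let $\ell:\mathbb R^n\to\mathbb F$ be the real-linear map for which $E\ell$ is the spectral projection onto $V$. The **slow input matrix** is
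$$G\triangleq BKE.$$

**Definition 1 (Library and replay policy).** A *library* is a finite set of optimal trajectories converging to the origin. Its dataset $\mathcal D$ consists of all triples $(x_t,u_t,J(x_t))$ along them, together with $(0,0,0)$. A *replay policy* is a map from $\mathbb X$ to the controls stored in $\mathcal D$. It is *stabilizing* if there are $C,r>0$ and $\theta<1$ such that its closed loop satisfies
$$|x_t|+|u_t|\le C\theta^t|x_0|\qquad\text{for all }t\ge0\text{ and }|x_0|\le r.$$

## 3. Offline data near the equilibrium

A stored trajectory is asymptotically described by one number.

**Proposition 1 (Amplitude).** Under Assumptions 1 and 2, every convergent optimal trajectory has an *amplitude* $\zeta\in\mathbb F$ such that
$$x_t=E(\mu^t\zeta)+o(|\mu|^t),\qquad u_t=KE(\mu^t\zeta)+o(|\mu|^t).\tag{3}$$
For $x_0$ near the origin, $\zeta$ is continuous in $x_0$ and equals $\ell x_0+O(|x_0|^2)$.

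This is classical: $\zeta$ is the leading Koopman eigenfunction (see Mauroy et al., 2013). Appendix B.1 gives the short proof.

We call a library *nondegenerate* if it is nonempty and its amplitudes $\zeta_1,\dots,\zeta_N$ are all nonzero. For a linear closed loop, this excludes only a proper subspace of initial states.

**Definition 2 (Alphabet).** The *alphabet* and *resolution* of a nondegenerate library are
$$\mathcal A\triangleq\{0\}\cup\{\mu^k\zeta_i:k\in\mathbb Z,\ i\le N\},\qquad\delta\triangleq\sup_{v\in\mathbb F\setminus\{0\}}\frac{\operatorname{dist}(v,\mathcal A)}{|v|}.$$
The library is *one-sided* if $\mu>0$ and all amplitudes have the same sign.

The convex cone $\mathcal C$ generated by $\mathcal A$ is a half-line for a one-sided library, and all of $\mathbb F$ otherwise. We record three consequences of (3).

* **(F1)** For $z\in\mathcal A$ tending to zero, some stored state-control pair equals $(Ez,KEz)+o(|z|)$.
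* **(F2)** Stored states $y$ satisfy $\operatorname{dist}(y,V)=o(|y|)$ as $y\to0$.
* **(F3)** Stored controls $u$ satisfy $\operatorname{dist}(u,KE\,\mathcal C)=o(|u|)$ as $u\to0$.

For (F3), a small nonzero control must occur late in its trajectory, and $|u_t|$ is comparable to $|\mu|^t$ when $KE$ is injective. If $KE$ is not injective, then $m=1$, $\mathbb F=\mathbb C$ and $KE\,\mathcal C=\mathbb R$.

Resolution at most $\delta$ is attained with $O(\delta^{-\dim V})$ trajectories, where the constant depends only on $\mu$. It suffices to take a $\delta|\mu|/2$-net $\{v_i\}$ of the annulus $|\mu|\le|v|\le1$ and start from $sEv_i$ with $s>0$ small.

## 4. Replay policies

**Definition 3 (Nonresonance).** The pair $(A,\mu)$ is *nonresonant* if $a^p\mu^q\neq1$ for all integers $p,q\ge1$ and all eigenvalues $a$ of $A$ with $|a|>1$.

For a given $A$, only countably many $\mu$ are resonant. Nothing is assumed about Jordan blocks or about eigenvalues on the unit circle.

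### 4.1. Guaranteeing stability

**Theorem 1 (Stabilizing libraries).** Let Assumptions 1 and 2 hold, and consider a nondegenerate library. If it admits a stabilizing replay policy, then:

1. the pair $(A,G)$ is stabilizable;
2. if the library is one-sided, $A$ has no eigenvalue in $[1,\infty)$.

Conversely, if both conditions hold and $(A,\mu)$ is nonresonant, the library admits a stabilizing replay policy.

*Proof sketch.* Appendices A and B.2 contain the proof. Its main step is already visible for $x^+=ax+u$ with $u\in\{0,\pm\mu^k\}$. Over $T$ steps we must approximate $-a^Tx_0$ by a sum of terms $\pm a^t\mu^k$, using each $t<T$ at most once.

Without resonance, the numbers $a^t\mu^k$ equidistribute on a logarithmic scale. We show that a *fixed* number of terms reduces any error by an *arbitrary* factor $\xi$ once $T$ is large, even if a fixed fraction of the times has already been used. Repeating this $\Theta(T)$ times gives precision $\xi^{\Theta(T)}$, which beats the growth $a^T$. In higher dimension, each unstable modulus receives its own window of times. ∎

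Condition 2 is the familiar obstruction for inputs of one sign (Evans and Murthy, 1977). The gain from two multiplicatively independent bases is analogous to the sparsity of double-base number systems (Dimitrov et al., 1998). Arithmetic conditions also appear in reachability with finite alphabets (Chitour and Piccoli, 2001).

Amplitudes of both signs exist by Proposition 1, so Theorem 1 answers our question.

**Corollary 1 (Number of trajectories).** Let Assumptions 1 and 2 hold, with $(A,\mu)$ nonresonant. If $(A,G)$ is not stabilizable, no nondegenerate library admits a stabilizing replay policy. Otherwise the smallest such library has:

* **two** trajectories, if $\mu>0$ and $A$ has an eigenvalue in $[1,\infty)$;
* **one** trajectory, in all other cases.

When $m=1$, the matrices $G$ and $B$ have the same range, so $(A,G)$ is always stabilizable.

### 4.2. Logarithmic quantizers

**Corollary 2 (No coarsest logarithmic quantizer).** Let $(A,b)$ be a stabilizable single-input pair, and let $\mu\in(0,1)$ make $(A,\mu)$ nonresonant. Then some static feedback $\mathbb R^n\to\{0\}\cup\{\pm\mu^k:k\in\mathbb Z\}$ makes $x^+=Ax+bu$ globally exponentially stable.

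The proof is in Appendix B.2. The conclusion holds for every initial state, and $\mu$ may be arbitrarily far below the threshold (1). This agrees with data-rate theorems (Nair and Evans, 2004), because states of comparable size may be assigned many different levels.

**On the price of two trajectories.** The policy plans with the model. Our proof gives no explicit bound on its overshoot or region of attraction, so Theorem 1 measures what the data permit rather than supplying a fast algorithm. Infinite tails are needed only for exact convergence. If each trajectory is cut after $k$ steps and missing controls are replaced by zero, the blockwise controller of Appendix B.2 incurs an error $O(|\mu|^k)$ per block. It therefore reaches a ball of radius $O(|\mu|^k)$.

## 5. The nonparametric policy

The replay policy of Castellano et al. (2025) is
$$\pi_{\mathcal D}(x)=u_\iota,\qquad\iota\in\arg\min_i\{J(x_i)+\lambda\|x-x_i\|\},\tag{4}$$
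where $i$ ranges over $\mathcal D$ and $\lambda>0$. The minimum exists because stored states accumulate only at the origin. Ties are broken arbitrarily, and we take $\|\cdot\|$ to be an inner product norm.

### 5.1. The role of the norm

Let $\Pi$ be the orthogonal projection onto $V$ for that inner product, and set
$$A_\Pi\triangleq A+BK\Pi.$$

**Theorem 2 (Stability of the nonparametric policy).** Let Assumptions 1 and 2 hold. For each inner product norm there is $\delta_0>0$ such that, for every $\lambda>0$ and every nondegenerate library of resolution at most $\delta_0$:

1. if $A_\Pi$ has spectral radius less than one, $\pi_{\mathcal D}$ is stabilizing;
2. if $A_\Pi$ has spectral radius greater than one, the origin is Lyapunov unstable under $\pi_{\mathcal D}$.

Moreover, some inner product makes $A_\Pi$ Schur stable if and only if $(A,G)$ is stabilizable.

The proof is in Appendix B.3, and it does not use nonresonance. With the right norm and enough trajectories, (4) thus succeeds whenever any replay policy from a nondegenerate library does. In case 2, adding nondegenerate trajectories never restores stability, since it cannot increase $\delta$.

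### 5.2. Bounded suboptimality without slack

Write $J^\pi$ for the cost of a policy $\pi$, and let $\Delta(x,u)\triangleq c(x,u)+\gamma J(f(x,u))-J(x)$ whenever $f(x,u)\in\mathbb X$.

**Assumption 3 (Global regularity).** Problem (2) is feasible on $\mathbb X$, and its solutions converge to the origin. The maps $f$, $c$ and $J$ are Lipschitz, the last with constant $L_J$. For some $c_1,c_2>0$, we have $c(x,u)\ge c_1|x|^2$ everywhere and $\Delta(x,u)\le c_2|u-\pi^\star(x)|^2$ near $(0,0)$.

The last inequality holds if $f$, $c$ and $J$ are $C^2$ near the origin.

**Theorem 3 (Performance guarantees).** Let Assumptions 1–3 hold.

1. Suppose $KV=K\mathbb R^n$, as is the case when $m=1$. For every $\beta>0$ and $\lambda>L_J$ there are $\sigma>0$ and a finite library with the following property. For this library and every larger one, policy (4) with the norm $\|v\|_\sigma^2=|v|^2+|Kv|^2/\sigma^2$ keeps the state in $\mathbb X$ and satisfies
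$$J^{\pi_{\mathcal D}}(x)\le(1+\beta)J(x)\qquad\forall x\in\mathbb X.\tag{5}$$
2. Suppose $KV\ne K\mathbb R^n$. Suppose also that, for some $c_3>0$ and all small $x$, every control sequence that starts with $u$ and keeps the state in $\mathbb X$ costs at least $J(x)+c_3|u-\pi^\star(x)|^2$. Then for some $\beta>0$, no feasible replay policy from any nondegenerate library satisfies the bound (5).

The proof is in Appendix B.4. Part 1 allows $\gamma=1$, and its guarantee survives the addition of new data.

## 6. Examples

Every stabilizing gain of a linear plant is optimal for an instance of (2). To see this, choose $P\succ0$ with $P\succ M^\top PM$, and set
$$c(x,u)=x^\top Px-\gamma(Ax+Bu)^\top P(Ax+Bu)+R|u-Kx|^2.$$
This cost is positive definite for large $R$. Take $\mathbb X=\{x^\top Px\le1\}$, a large ball $\mathbb U$ and a small $\varepsilon$. The total cost telescopes, giving $J(x)=x^\top Px$ and $\pi^\star(x)=Kx$. We therefore specify only $A$, $B$ and $M$.

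**Resonance matters.** Let $x^+=ax+u$ with $a>1$ and $\mu\in(0,1)$. If $\log a/\log\mu$ is irrational, exactly two trajectories are needed. If $\mu=1/a$, *every stabilizing replay policy needs $N\ge a/e-1$ trajectories.*

Indeed, the stored controls are then $0$ and $s_ia^{-k}$, with $i\le N$ and $k\ge0$. Along a bounded trajectory,
$$x_0=-\sum_{t<T}a^{-t-1}u_t+O(a^{-T}).$$
Each nonzero summand has the form $s_ia^{-j}$ with $j\ge1$. Dropping those with $j>T$ changes the sum by $O(Ta^{-T})$. What remains is a multiset of at most $T$ elements drawn from $NT$ values, and there are at most $\binom{(N+1)T}{T}\le(e(N+1))^T$ of these. Covering an interval of initial states for all $T$ forces $e(N+1)\ge a$.

**Nearest-neighbor selection needs more data.** For the same plant and any $\mu\in(0,1)$, *policy (4) needs $N>a-1$.*

Suppose $N\le a-1$. One half-line, say the positive one, contains at most $N/2$ trajectories. If it contains none, small positive states receive the control zero and escape. Otherwise there are arbitrarily small adjacent stored states $y<\tau y$ with a fixed ratio
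$$\tau\ge\mu^{-2/N}>1+\frac{2(1-\mu)}{a-1}.$$
The point $x=y(a-\mu)/(a-1)$ lies strictly between $y$ and the midpoint of these two states. Since $J$ is quadratic, (4) selects $y$ at $x$ when $y$ is small. Then $x^+=ax+(\mu-a)y=x$, so spurious equilibria accumulate at the origin.

**Integrator chains.** Let $n\ge2$, $A=I+hS$ and $B=he_n$, where $S$ is the upper shift and $h>0$. Suppose the slowest pole is real and simple. Its eigenvector is $v=(1,s,\dots,s^{n-1})$ with $s=(\mu-1)/h<0$, and $Kv=s^n\neq0$.

For the Euclidean norm, the map induced by $A_\Pi$ on $\mathbb R^n/V$ has trace
$$n-1-h\,v^\top Sv/|v|^2>n-1,$$
so its spectral radius exceeds one. Every sufficiently fine nondegenerate library therefore leaves the origin unstable under (4). Yet a different norm stabilizes it, and a different selection rule needs at most two trajectories.

**Optimal data can destabilize a stable plant.** Let $B=I$ and use the Euclidean norm, with
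$$A=\begin{bmatrix}-2&-2\\2&2\end{bmatrix},\qquad M=\begin{bmatrix}1/2&0\\0&1/4\end{bmatrix},\qquad\text{so that}\qquad A_\Pi=\begin{bmatrix}1/2&-2\\0&2\end{bmatrix}.$$
With no trajectories, (4) applies zero and reaches the origin in two steps, because $A^2=0$. With any sufficiently fine nondegenerate library, the origin is unstable.

## 7. Conclusions & Future work

Near a smooth equilibrium, a finite nondegenerate library acts as a logarithmic quantizer along the slowest optimal mode. Without resonance, its ability to stabilize depends only on a stabilizability test and a sign condition, and not on how dense it is. Nearest-neighbor selection needs in addition enough resolution and a suitable norm. Open questions include the exact count at resonance and the trade-off between the number of trajectories and the overshoot.

## Appendix A. Steering a linear system with the alphabet

This appendix concerns the system $x^+=Ax+Gz$ with $z\in\mathcal A$. Here $G:\mathbb F\to\mathbb R^n$ is any real-linear map and $\mathcal A$ is as in Definition 2. We assume nonresonance and both conditions of Theorem 1. These hypotheses pass to the spectral components of $A$, and the components with no eigenvalue inside the unit disk are controllable.

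Fix a finite set $Z\subset\mathcal A\setminus\{0\}$ that generates the cone $\mathcal C$.

### A.1. Expanding modes

**Lemma 1 (Superexponential precision).** Suppose all eigenvalues of $A$ have modulus greater than one. There is $C_0$ with the following property. For every $\kappa>0$, all sufficiently large $T$ and every $y$, there are $z_0,\dots,z_{T-1}\in\mathcal A$ with
$$\Big|y-\sum_{t<T}A^tGz_t\Big|\le e^{-\kappa T}|y|,\qquad|z_t|\le e^{C_0T}|y|.$$

*Proof.* **Step 1: one window for each modulus.** For each eigenvalue modulus $\rho$, let $X_\rho$ be the corresponding real spectral subspace. On it, write $A=\rho Ue^Q$, where $Q$ is nilpotent and $U$ commutes with $Q$ and is orthogonal for a suitable inner product.

Jordan chains give $U$-invariant subspaces $X^l$ with $X_\rho=\bigoplus_{l\ge0}X^l$ and $QX^l=X^{l+1}$. Let $G_\rho$ be the $X^0$-component of $G$. Left eigenvectors of $A|_{X_\rho}$ vanish on the range of $Q$, so $(A|_{X_\rho},G_\rho)$ is controllable by the Hautus test.

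Fix $R>\max\log\rho$ and put $\sigma_\rho=\exp(-T(\log\rho)^2/(2R))$. Let $D_T$ multiply $X^l\subset X_\rho$ by $\sigma_\rho T^{-l}$. For $\tau=t/T\in[0,1]$, the $X_\rho$-component of $D_TA^tGz$ is
$$\sigma_\rho\rho^t\,e^{\tau Q}U^t\big(G_\rho+O(1/T)\big)z,\qquad\sigma_\rho\rho^t=e^{T[\tau\log\rho-(\log\rho)^2/(2R)]}.$$
As a function of $\log\rho$, the bracket has a strict maximum at $R\tau$. Hence there are disjoint open intervals $I_\rho\subset(0,1)$, around the points $(\log\rho)/R$, on which the factor of modulus $\rho$ exceeds the others exponentially. Uniformly for $t\in TI_\rho$, as $T\to\infty$,
$$D_TA^tGz=e^{\tau Q}U^tG_\rho v+o(1)|v|,\qquad v=\sigma_\rho\rho^tz.\tag{6}$$

**Step 2: one round of correction.** We prove the following claim for each $\rho$.

> There are $k\in\mathbb N$ and $b,C>0$ such that the following holds for every $\xi>0$ and all $T\ge T(\xi)$. Let $s>0$, let $y\in X_\rho$ satisfy $|y|\le1$, and let at most $bT$ times be marked as used. Then there are at most $k$ distinct unused times $t_i\in TI_\rho$, and $v_i\in s\rho^{t_i}\mathcal A$ with $|v_i|\le C$, such that
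> $$\Big|y-\sum_ie^{t_iQ/T}U^{t_i}G_\rho v_i\Big|\le\xi.$$

It is essential that $k$ and $b$ do not depend on $\xi$. Since $\mu\mathcal A=\mathcal A$, we may replace $s$ by some $\omega$ in the compact set $\Gamma=\{\omega\in\mathbb F:|\mu|\le|\omega|\le1\}$.

*(a) The limiting set of terms.* Let $\mathcal G$ be the closure of $\{(U^t,\rho^t\mu^j):t,j\in\mathbb Z\}$ in $O(X_\rho)\times\mathbb F^\times$. It is an abelian Lie group. Its quotient $\mathcal H$ by the powers of $(I,\mu)$ is compact, and the powers of $(U,\rho)$ are dense in $\mathcal H$.

Choose $R_0>0$ not of the form $\rho^t|\mu|^j$, and let
$$\Omega=\{(O,w)\in\mathcal G:|\mu|R_0<|w|<R_0\}.$$
This set embeds in $\mathcal H$ as an open set of full Haar measure. Indeed, its complement is a fiber of the homomorphism $|w|\bmod|\mu|^{\mathbb Z}$, and that fiber is empty if the image is finite and null otherwise.

For each integer $t$ there is a unique $w_t\in\rho^t\mu^{\mathbb Z}$ with $(U^t,w_t)\in\Omega$. Let $\nu$ be normalized Lebesgue times Haar measure on $\mathcal M=I_\rho\times\Omega$. By Weyl's criterion, the points $p_t=(t/T,U^t,w_t)$ with $t\in TI_\rho$ equidistribute with respect to $\nu$ as $T\to\infty$.

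For fixed $\omega\in\Gamma$, a *term* is a vector
$$F_{\omega,\zeta}(\tau,O,w)=e^{\tau Q}OG_\rho(w\omega\zeta),\qquad(\tau,O,w)\in\mathcal M,\quad\zeta\in Z.$$

*(b) Every nonzero functional $\varphi$ on $X_\rho$ is positive on some term.* By controllability, $\varphi e^{tQ}U^tG_\rho\neq0$ for some integer $t$. The expression $\varphi e^{\tau Q}U^tG_\rho$ is polynomial in $\tau$, so it is nonzero for some $\tau\in I_\rho$.

If $\mathcal C=\mathbb F$, some $\zeta\in Z$ then gives a positive value at $(\tau,U^t,w_t)$. In the one-sided case all $w_t$ are positive, and $1$ is not an eigenvalue of $U$. The sequence $t\mapsto\varphi e^{\tau Q}U^tG_\rho(\omega\zeta)$ is then almost periodic, has mean zero and is not identically zero. It therefore takes a positive value.

*(c) The function $\varphi F_{\omega,\zeta}$ is not locally constant where it is positive.* For each eigenvalue $a$ of modulus $\rho$, there is a continuous character $\chi_a$ of $\mathcal G$ with $\chi_a(U^t,\rho^t\mu^j)=a^t\mu^j$. It multiplies $w$ by the scalar through which $O$ acts on the $a/\rho$-eigenspace of $U$.

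Since $\mathcal H$ has finitely many components, the identity component of $\mathcal G$ contains some $(U^p,\rho^p\mu^q)$ with $p\ge1$ and $q\in\mathbb Z$. There $\chi_a=a^p\mu^q\neq1$, by nonresonance if $q\ge1$ and by comparing moduli otherwise. Thus $d\chi_a\ne0$. Choose $Y$ in the Lie algebra of $\mathcal G$ with $d\chi_a(Y)\ne0$ for all $a$.

For fixed $\tau$, the function $\varphi F_{\omega,\zeta}$ is a linear combination of the $\chi_a$ and their conjugates. Along the flow of $Y$ it is a sum of exponentials with nonzero exponents. Such a sum cannot equal a nonzero constant on an interval.

*(d) Zero is a regular sum of terms.* Consider the maps
$$\Phi_\omega(p^1,\dots,p^j)=\sum_{i\le j}F_{\omega,\zeta^i}(p^i)$$
on $\mathcal M^j$, for all $j$ and all choices $\zeta^i\in Z$. By (b) and (c), the ranges of the differentials of the $F_{\omega,\zeta}$ span $X_\rho$. Hence some $\Phi_\omega$ is a submersion at some point.

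Let $\mathcal R$ be the set of values that these maps take at submersion points. It contains a ball $\mathbb B(y_0,r_0)$, and it is closed under addition and under adding terms. By (b), finitely many terms positively span $X_\rho$. Rounding coefficients shows that every vector is within a fixed distance $d$ of a sum of terms. Choose an integer $j>d/r_0$. Then $\mathbb B(jy_0,jr_0)\subset\mathcal R$, and adding a sum of terms within $d$ of $-jy_0$ gives $0\in\mathcal R$.

*(e) Deleting a small set of terms does no harm.* Take $\Phi_\omega$ that is a submersion at one of its zeros. By the implicit function theorem and Fubini's theorem, the image of $\nu^{\otimes j}$ under $\Phi_\omega$ dominates $b_1$ times Lebesgue measure on a ball $\mathbb B(0,r)$, with $b_1,r>0$. The same constants can be used for nearby $\omega$. By compactness of $\Gamma$, we may take $b_1$, $r$ and a bound $j\le k_1$ independent of $\omega$.

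Let $S\subset\mathcal M$ be relatively closed, with $\nu(S)\ge1-b_2$. Then $\Phi_\omega(S^j)$ covers $\mathbb B(0,r)$ except for volume at most $k_1b_2/b_1$. Fix $b_2>0$ making this less than half the volume of a ball of radius $r/2$.

We now use Steinhaus's sumset argument. For $|y|\le r$, the sets $\Phi_\omega(S^j)$ and $y-\Phi_\omega(S^j)$ each fill more than half of $\mathbb B(y/2,r/2)$, so they meet. Consequently every $y$ with $|y|\le1$ is an exact sum of at most $k=2k_1\lceil1/r\rceil$ terms based at points of $S$.

*(f) Returning to integer times.* Put $b=b_2|I_\rho|$. Suppose the claim fails for some $\xi$ along a sequence $T\to\infty$. After passing to a subsequence, the data satisfy $\omega_T\to\omega$ and $y_T\to y$. We may also assume that the counting measures of the unused $p_t$, divided by $T|I_\rho|$, converge on $\overline{I_\rho}\times\mathcal H$. Their limit $\nu'$ satisfies $\nu'\le\nu$ and has mass at least $1-b_2$.

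Apply (e) to $S=\mathcal M\cap\operatorname{supp}\nu'$ and write $y=\sum_iF_{\omega,\zeta^i}(p^i)$ with $p^i\in S$. The number of unused $p_t$ in any neighborhood of $p^i$ tends to infinity. We can therefore choose distinct unused times with $p_{t_i}\to p^i$. The values $v_i=w_{t_i}\omega_T\zeta^i$ lie in $\omega_T\rho^{t_i}\mathcal A$ and are bounded by $C=R_0\max_{\zeta\in Z}|\zeta|$. They give an error tending to zero. This contradiction proves the claim.

**Step 3: iteration.** Take $k,b,C$ valid for all $\rho$, fix $\xi<1/2$, and use the maximum of the norms on the spaces $X_\rho$. Start with the residual $D_Ty$.

If the current residual has norm $d>0$, apply the claim to each of its components divided by $d$, with $s=\sigma_\rho/d$. Set $z_{t_i}=d\,v_i/(\sigma_\rho\rho^{t_i})\in\mathcal A$. By (6), the new residual has norm at most $2\xi d$ when $T$ is large.

A round uses at most $k$ times in each window, so we can perform $\lfloor bT/k\rfloor$ rounds. Set all remaining inputs to zero. The norm $\|D_T\|$ is bounded, while $\|D_T^{-1}\|$ and $1/\sigma_\rho$ are at most $e^{C'T}$ with $C'$ independent of $\xi$. The inputs are therefore $O(e^{C'T}|y|)$, and the final error is
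$$O\big(e^{C'T}(2\xi)^{\lfloor bT/k\rfloor}|y|\big).$$
Take $C_0=C'+1$, and choose $\xi$ small in terms of $\kappa$. ∎

### A.2. Neutral modes

**Lemma 2.** Suppose all eigenvalues of $A$ have modulus one. There are $C>0$, $\theta<1$ and a feedback with values in $\mathcal A$ such that $|x_t|+|z_t|\le C\theta^t|x_0|$.

*Proof.* We adapt the low-gain construction of Zhou et al. (2009). For $\alpha\in(0,1)$, the matrix
$$W=\sum_{t\ge1}\alpha^tA^{-t}GG^\top(A^{-t})^\top$$
is positive definite and satisfies $AWA^\top=\alpha(W+GG^\top)$. Choose coordinates in which $W=I$. Taking determinants gives $\|G\|^2\le\alpha^{-n}-1$. From $(I+GG^\top)^{-1}\succeq I-GG^\top$ we get
$$|Ax|^2\le\alpha|x|^2+|h|^2,\qquad h\triangleq G^\top Ax.$$

There is $C_1\ge1$, depending only on $\mathcal A$, such that every $v\in\mathcal C$ admits $z\in\mathcal A$ with $\langle z,v\rangle\ge|v|^2$ and $|z|\le C_1|v|$. For $v\neq0$, take the best element of $\mu^jZ$, with $|\mu|^j$ comparable to a large fixed multiple of $|v|$.

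Let $\hat h=h$ if $-h\in\mathcal C$, and $\hat h=0$ otherwise. Apply the letter $z$ associated with $v=-\kappa\hat h$, where $\kappa\ge1$ is fixed below. Choose $\alpha$ so close to one that $\kappa C_1^2\|G\|^2\le1$. Then $\|A\|^2\le2$ and
$$|x_{t+1}|^2\le\alpha|x_t|^2+|h_t|^2-\kappa|\hat h_t|^2.\tag{7}$$

We claim that there are $d$ and $C_2\ge1$, independent of $\kappa$ and $\alpha$, such that
$$|h_t|\le C_2\sum_{j=0}^d|\hat h_{t-j}|\qquad(t\ge d).\tag{8}$$
This is trivial if $\mathcal C=\mathbb F$. Otherwise we may take $\mathcal C=[0,\infty)$, so that $\hat h=\min\{h,0\}$. Each eigenvalue $a$ differs from $1$, so $\operatorname{Re}a^p\le0$ for some $p\ge1$. Hence $a$ is a root of $X^{2p}-2\operatorname{Re}(a^p)X^p+1$. Multiplying such polynomials gives
$$\sum_{j=0}^dq_jA^j=0,\qquad q_j\ge0,\quad q_d=1.$$

In $\sum_jq_jh_{t-d+j}$ the contribution of $x_{t-d}$ therefore cancels. What remains is bounded by a constant times $\|G\|^2\sum_{j=1}^d|z_{t-j}|\le\sum_{j=1}^d|\hat h_{t-j}|$. Since $h_s\ge-|\hat h_s|$ for every $s$, (8) follows.

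Take $\kappa=C_2^2(d+1)^2$. Summing (7) and using (8) gives
$$(1-\alpha)\sum_t|x_t|^2\le|x_0|^2+\sum_{t<d}|h_t|^2=O(|x_0|^2).$$
The feedback is static, so the tail sums $S_t=\sum_{s\ge t}|x_s|^2$ satisfy $S_t\le C|x_t|^2=C(S_t-S_{t+1})$. They decay geometrically. Finally, $|z_t|=O(|x_t|)$. ∎

### A.3. All modes together

**Lemma 3 (Block contraction).** There are $L$, $C$ and a norm $\|\cdot\|_*$ such that every $x_0$ admits $z_0,\dots,z_{L-1}\in\mathcal A$ with $|z_t|\le C|x_0|$ and $\|x_L\|_*\le\frac12\|x_0\|_*$.

*Proof.* Split $x=(x^u,x^c,x^s)$ into expanding, neutral and stable components. Choose $C_1,\chi>0$ with $\|A_u^t\|\le e^{C_1t}$ and $\|A_u^{-t}\|=O(e^{-\chi t})$. With $C_0$ from Lemma 1, fix an integer $p\ge(C_0+1)/\chi$ and put $L=(p+2)T$. Below, $P$ denotes quantities bounded by a polynomial in $T$.

The block consists of $T$ early inputs, $pT$ zeros and $T$ late inputs. We choose the late inputs $z'_0,\dots,z'_{T-1}$ first, by applying Lemma 2 to the state $A_c^{(p+1)T}x_0^c$. They have size at most $P|x_0^c|$.

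We then choose the early inputs, in reverse order, by applying Lemma 1 with $\kappa=C_0+(p+3)C_1+2$ to
$$y=-A_u^Tx_0^u-\sum_{j<T}A_u^{-pT-j-1}G_uz'_j.$$
This target satisfies $|y|\le e^{C_1T}|x_0^u|+Pe^{-(C_0+1)T}|x_0^c|$.

Up to sign, $x_L^u$ is $A_u^{(p+1)T}$ applied to the approximation error. The early inputs perturb $x_L^c$ by at most $Pe^{C_0T}|y|$. With $H=e^{(C_0+C_1+1)T}$, we obtain
$$H|x_L^u|\le Pe^{-T}(|x_0^u|+|x_0^c|),\qquad|x_L^c|\le Pe^{-T}H|x_0^u|+P(\theta^T+e^{-T})|x_0^c|.$$

Fix $T$ so large that $\psi(x)=H|x^u|+|x^c|$ satisfies $\psi(x_L)\le\frac14\psi(x_0)$ and that $\|A_s^L\|\le\frac12$. All inputs are now $O(\psi(x_0))$, so $|x_L^s|\le\frac12|x_0^s|+C'\psi(x_0)$ for some $C'>0$. Take $\|x\|_*=\psi(x)+|x^s|/(4C')$. ∎

## Appendix B. Proofs

### B.1. Proposition 1

Choose $\theta$ with $\theta^2<|\mu|<\theta$. For small $x_0$ we have $|x_t|\le C\theta^t|x_0|$. Thus $x_{t+1}=Mx_t+e_t$ with $|e_t|=O(\theta^{2t}|x_0|^2)$, and
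$$\mu^{-t}\ell x_t=\ell x_0+\sum_{s<t}\mu^{-s-1}\ell e_s$$
converges uniformly to a continuous limit $\zeta=\ell x_0+O(|x_0|^2)$.

The complementary component of $x_t$ is driven by $e_t$ through a matrix of spectral radius less than $|\mu|$, so it is $o(|\mu|^t)$. The formula for $u_t$ follows from Assumption 1. Every convergent trajectory eventually enters this neighborhood, which gives (3) in general. ∎

### B.2. Theorem 1 and Corollary 2

**Necessity.** Suppose a replay policy is stabilizing and condition 1 fails. There is $w\ne0$ with $w^*A=aw^*$, $|a|\ge1$ and $w^*G=0$. By (F3) and Assumption 1,
$$|w^*x_{t+1}|\ge|w^*x_t|-o(1)\theta^t|x_0|,$$
uniformly in $t$ as $x_0\to0$. Take $x_0$ small on a ray where $w^*x_0\neq0$. Then $|w^*x_t|\ge|w^*x_0|/2$ for all $t$, which contradicts convergence.

If condition 2 fails, take a real left eigenvector $w$ for an eigenvalue $a\ge1$, with its sign chosen so that $w^\top Gz\ge0$ on $\mathcal C$. By (F3),
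$$w^\top x_{t+1}\ge a\,w^\top x_t-o(1)\theta^t|x_0|.$$
A small initial state on a ray where $w^\top x_0>0$ gives the same contradiction.

**Sufficiency.** Take the letters from Lemma 3 and replace each by its stored control from (F1). Since $L$ is fixed, the nonlinear trajectory differs from the linear one by $o(|x_0|)$. Hence $\|x_L\|_*\le\frac34\|x_0\|_*$ for small $x_0$. Concatenating blocks gives, for $|x_0|\le r$, a sequence of stored controls that keeps the state in $\mathbb X$ and satisfies
$$\sum_t(|x_t|+|u_t|)\le C|x_0|.$$

It remains to obtain a static policy. Let $W(x)\in[|x|,\infty]$ be the infimum of this sum over all sequences of stored controls that keep the state in $\mathbb X$. Then
$$W(x)=\inf_u\{|x|+|u|+W(f(x,u))\},$$
where $u$ ranges over stored controls with $f(x,u)\in\mathbb X$. Set $\pi(0)=0$. For $x\ne0$ with $W(x)<\infty$, let $\pi(x)$ attain the infimum within $|x|/2$, and define $\pi$ arbitrarily elsewhere. Then
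$$W(f(x,\pi(x)))\le W(x)-|x|/2-|\pi(x)|.$$

The set $\{W\le r\}$ is an invariant neighborhood of the origin on which $W(x)\le C|x|$. On it, $W$ contracts by the factor $1-1/(2C)$ at each step, and $|x|+|\pi(x)|\le2W(x)$. So $\pi$ is stabilizing.

For Corollary 2, apply Lemma 3 with $G=b$ and amplitudes $\pm1$. There are no error terms, so the same argument applies on all of $\mathbb R^n$. ∎

### B.3. Theorem 2

Let $y$ be the stored state selected at a small $x$. Comparing it with the stored origin gives $\|y\|\le2\|x\|$. By (F1), some stored $y'$ satisfies $\|y'-\Pi x\|\le(C\delta+o(1))\|x\|$, where $C$ depends only on $E$ and the norm. Since $J\geq0$ and $J(y')=O(\|x\|^2)$,
$$\|x-y\|\le\|x-y'\|+O(\|x\|^2).$$
By (F2) and orthogonality,
$$\|x-y\|^2=\|x-\Pi x\|^2+\|\Pi x-y\|^2+o(\|x\|^2),$$
and likewise for $y'$. Therefore $\|y-\Pi x\|\le(C\delta+o(1))\|x\|$. In a neighborhood of the origin, the closed loop is thus
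$$x^+=A_\Pi x+e(x),\qquad\|e(x)\|\le C'\delta_0\|x\|,$$
with $C'$ independent of the library and of $\lambda$.

If $A_\Pi$ is Schur stable, use a norm in which it contracts. This proves part 1 for small $\delta_0$, since also $\pi_{\mathcal D}(x)=O(|x|)$.

For part 2, choose $r>1$ below the spectral radius of $A_\Pi$ and different from every eigenvalue modulus. Split $x=x'+x''$ according to moduli above and below $r$. In adapted norms, $\Psi(x)=|x'|-|x''|$ satisfies $\Psi(A_\Pi x)\ge r\Psi(x)+b\|x\|$ for some $b>0$. For small $\delta_0$, it follows that $\Psi(x^+)\ge r\Psi(x)$ in a fixed neighborhood of the origin. Every trajectory with $\Psi(x_0)>0$ leaves that neighborhood.

For the last statement, $A_\Pi=A+GE^{-1}\Pi$, so its stability implies that $(A,G)$ is stabilizable. Conversely, $A_0=A+G\ell$ preserves $V$ and agrees with $M$ there. If $(A,G)$ is stabilizable, so are $(A_0,G)$ and its quotient on $\mathbb R^n/V$. Choose $F:\mathbb R^n\to\mathbb F$ that vanishes on $V$ and stabilizes the quotient. Then $\Pi=E(\ell+F)$ is a projection onto $V$, and $A_\Pi=A_0+GF$ is Schur stable. Any inner product with $\ker\Pi\perp V$ will do. ∎

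### B.4. Theorem 3

**Part 1.** Put $\beta'=\beta/(1+\beta)$. We arrange that the state stays in $\mathbb X$ and that
$$\Delta(x,\pi_{\mathcal D}(x))\le\beta'c_1|x|^2\qquad\forall x\in\mathbb X.\tag{9}$$
This gives $(1-\beta')c(x_t,u_t)\le J(x_t)-\gamma J(x_{t+1})$. Summing with weights $\gamma^t$ yields (5), as in relaxed dynamic programming (Lincoln and Rantzer, 2006).

*Near the origin.* Start with a nondegenerate library of resolution at most $\sigma\le1$. For each $x$ there is $v\in V$ with $Kv=Kx$ and $|v|=O(|x|)$. By (F1), for small $x$ some stored $y'$ has $|y'-v|=O(\sigma|x|)$. Hence $\|x-y'\|_\sigma\le C|x|$, with $C$ independent of $\sigma$.

In this library or any larger one, the selected state $y$ satisfies
$$\|x-y\|_\sigma\le C|x|+J(y')/\lambda\le2C|x|$$
for small $x$. Therefore
$$|\pi^\star(y)-\pi^\star(x)|\le|K(x-y)|+O(|x|^2)\le3C\sigma|x|.$$
Choose $\sigma$ with $9c_2C^2\sigma^2\le\beta'c_1$. Then (9) holds on a ball $|x|\le r$ whose radius is unaffected by additional data.

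*Away from the origin.* Add trajectories whose initial states form a $d$-net of $\mathbb X$ in $\|\cdot\|_\sigma$. Since $J$ is also $L_J$-Lipschitz for this norm, every selected state satisfies
$$|x-y|\le\|x-y\|_\sigma\le\frac{\lambda+L_J}{\lambda-L_J}\,d.$$
We have $f(y,\pi^\star(y))\in\mathbb X_{-\varepsilon}$ and $\Delta(y,\pi^\star(y))=0$. For small $d$, Lipschitz continuity gives $f(x,\pi^\star(y))\in\mathbb X$ and $\Delta(x,\pi^\star(y))\le\beta'c_1r^2$. This proves feasibility, and (9) for $|x|\ge r$.

**Part 2.** Choose a unit vector $\bar x$ with $d=\operatorname{dist}(K\bar x,KV)>0$. By (F3), for small $s>0$ every stored control is at distance at least $ds/2$ from $\pi^\star(s\bar x)$. Every feasible replay policy therefore has
$$J^\pi(s\bar x)-J(s\bar x)\ge c_3d^2s^2/4,$$
while $J(s\bar x)\le Cs^2$. So (5) fails whenever $\beta<c_3d^2/(4C)$, a threshold that does not depend on the library. ∎
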